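# The Sample Size of Model Pattern Recovery by Convex Estimators

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We work in the linear regression model

$$Y=X\beta+\varepsilon,$$

where $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries, the noise $\varepsilon$ is independent of $X$ and has a density, and $\beta\in\mathbb R^p$ is unknown.

LASSO, SLOPE, total variation and trend filtering all penalize least squares by a polyhedral gauge "pen". Following Tardivel et al. (2021), two vectors have the same *model pattern* when pen has the same subdifferential at both. Depending on the gauge, a pattern records signs, ordered clusters, maximal components, jumps or knots. Tardivel et al. prove that, under symmetric noise, the penalized estimator can recover the pattern of $\beta$ with probability above $1/2$ only under a *path condition*. After thresholding, the weaker *accessibility condition* is enough for strong signals.

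This compares thresholding with one particular penalty. It leaves open whether thresholding is needed at all, since a better convex penalty or loss might do as well. Hejný et al. (2024), for instance, repair the fused LASSO by changing its weights. In this article we compute the number of observations needed by the *best* convex estimator, and we find that it can be exponentially larger than the number needed after thresholding.

### 1.1 Convex estimators

**Definition 1** (Convex estimator). *A convex estimator is a non-random pair $(\rho,\varphi)$, where $\rho:\mathbb R^n\to\mathbb R$ is convex with unique minimizer $0$, and $\varphi:\mathbb R^p\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. Its minimizers are those of*

$$b\mapsto\rho(Y-Xb)+\varphi(b).$$

*It recovers the pattern of $\beta$ with respect to a gauge* pen *if some minimizer has this pattern.*

The penalty $\varphi$ need not be related to pen, and it need not be symmetric, separable, homogeneous or computable. Both functions may be tailored to the noise distribution and to the list of candidate signals, including their magnitudes. Constrained, square-root, Huber and quantile estimators are covered.

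Some restriction on the dependence on the data is unavoidable. When $n\ge p$, the preconditioned LASSO of Jia and Rohe (2012), whose loss depends on $X$, is itself a thresholded least squares estimator.

### 1.2 Known limits of penalized estimators

#### 1.2.1 Sign recovery by LASSO

Wainwright (2009) showed that LASSO recovers the signs of a $k$-sparse vector at the threshold $n=2k\log(p-k)$. Accessibility holds from about $2k\log(p/k)+5k/4$ observations (Chandrasekaran et al., 2012). When $k$, $n$ and $p$ are proportional, Su et al. (2017) found the exact trade-off between true and false discoveries for LASSO, and Bu et al. (2023) bounded it for SLOPE. Each of these lower bounds uses the form of the penalty.

#### 1.2.2 Results for general penalties

Vaiter et al. (2015), Graczyk et al. (2023) and Hejný et al. (2024) give recovery conditions for a given penalty in a large class. Optimization over the penalty has been studied for other goals: noiseless reconstruction (Chandrasekaran et al., 2012; Traonmilin et al., 2021) and estimation error (Celentano and Montanari, 2022; Tan et al., 2026). The obstruction found here is of a different kind. It persists for arbitrarily strong signals, which can be estimated with negligible relative error.

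### 1.3 Model pattern recovery by the best convex estimator

Theorem 1 gives a necessary condition for pattern recovery that holds for every convex estimator. Theorem 2 considers any polyhedral gauge and the patterns that add one dimension to a given pattern. If $\mathcal H$ is the set of added unit directions and $k$ is the dimension of these patterns, the optimal sample size is, up to universal constants,

$$k+\max_{G\subset\mathcal H,\ |G|\ge2}\frac{\log|G|}{\operatorname{diam}(G)^2}.$$

Theorems 3 and 4 lead to exact constants for the three classical norms. The consequences are summarized below.

| Pattern | Best convex estimator | Enough after thresholding |
|---|---|---|
| One jump | order $p$ | order $\log p$ |
| One knot | order $p^2$ | order $\log p$ |
| Signs of a $k$-sparse vector | $2k\log(p-k)$ | about $2k\log(p/k)+5k/4$ |
| $m\asymp p$ maximal components | $2m\log m$ | $p$ |
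| SLOPE pattern with large clusters | formula (3) | $p$ |

In the last three rows the optimum is attained by LASSO, by the supremum norm and by SLOPE with explicit weights. In particular, no convex estimator improves on Wainwright's threshold. For families of patterns other than those of Sections 3 and 4, we prove only the necessary condition.

### 1.4 Notations

- $X'$ is the transpose of $X$ and $X_j$ is its $j$th column. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $[p]=\{1,\dots,p\}$.
- $g$ is a standard Gaussian vector and $\bar\Phi(t)=\mathbb P(g_1>t)$. We write $\asymp$ for equality up to constant factors.
- $K(\beta)$ is the set of vectors with the pattern of $\beta$. These classes are the relative interiors of the normal cones of the polytope $\partial_{\rm pen}(0)$ (Graczyk et al., 2023, Theorem 3.2).
- A *dual vector* of a minimizer $\hat\beta$ is a vector $z\in\partial_\rho(Y-X\hat\beta)$ with $X'z\in\partial_\varphi(\hat\beta)$. One exists because $\rho$ is finite (Rockafellar, 1970, Theorems 23.8 and 23.9). It is non-null whenever $X\hat\beta\ne Y$.
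- For least squares with penalty $\lambda\,\mathrm{pen}$ and signal $\mu\beta$, we put $\mathbb P^\infty(E)=\liminf_{\lambda\to\infty}\liminf_{\mu\to\infty}\mathbb P(E)$. Our sufficient conditions use this strong signal regime. Our necessary conditions hold at every signal strength.
- A random $\beta$ is always independent of $(X,\varepsilon)$.

## 2 Necessary condition for model pattern recovery: ranking condition

Let $(U_a)_{a\in\mathcal A}$ be a finite family of $p\times k$ matrices with orthonormal columns, let $\theta\in\mathbb R^k$, and let $\Omega\subset\mathbb R^k$ be open and non-empty. The candidate signals are the vectors $U_a\theta$. When the signal is $U_a\theta$, the estimator should fall in $U_a\Omega$.

**Definition 2** (Preference). *A vector $v\in\mathbb R^p$ prefers $\alpha$ to $a$ if $v'U_\alpha c>v'U_ac$ for every $c\in\Omega$.*

**Theorem 1** (Ranking condition). *For every convex estimator there are measurable maps $M_a$ and $u_a$ on $\mathbb R^{n\times k}\times\mathbb R^n$, with values in $(-\infty,+\infty]$ and in the unit sphere of $\mathbb R^n$, having the following properties. Let $a\in\mathcal A$, $\beta=U_a\theta$ and $W=XU_a$. Evaluate all maps at $(W,Y)$ and put $v=X'u_a$.*

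*i) The law of $(W,Y)$ does not depend on $a$. Given $(W,Y)$, the vector $v$ is distributed as*

$$U_aW'u_a+(I-U_aU_a')g.\tag{1}$$

*ii) Almost surely, if some minimizer $\hat\beta\in U_a\Omega$ satisfies $X\hat\beta\ne Y$, then its dual vectors are positive multiples of $u_a$, and*

$$M_a<M_\alpha\quad\text{for every }\alpha\text{ that }v\text{ prefers to }a.$$

When $n>k$, the requirement $X\hat\beta\ne Y$ holds almost surely, since $\varepsilon$ has a density.

The vector (1) consists of a signal of norm at most $\|W\|\approx\sqrt n+\sqrt k$ and a standard Gaussian noise outside the model. This noise does not shrink when $\beta$ grows. A penalty can compensate for it only through the ranking $(M_\alpha)$, and the law of this ranking is the same whichever candidate is true.

**Example 1.** Let $\beta$ be a positive multiple of a uniformly chosen basis vector $e_a$, and take $U_a=e_a$ and $\Omega=(0,\infty)$. Every $\alpha$ with $v_\alpha>\|W\|$ is preferred to $a$, and there are about $p\bar\Phi(\|W\|)$ of them. The true index must be ranked ahead of all of them. This is unlikely unless $n$ is at least about $2\log p$.

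## 3 Necessary and sufficient sample size for a general polyhedral gauge

**Definition 3** (Pencil, crowding). *Vectors $\beta_1,\dots,\beta_N$, with $N\ge2$, form a pencil of dimension $k$ for* pen *if there are a subspace $R$ of dimension $k-1$, a vector $\beta_0\in R$, a number $\vartheta>0$ and distinct unit vectors $h_a\in R^\perp$ such that*

$$\beta_a=\beta_0+\vartheta h_a,\qquad K(\beta_a)\subset R+(0,\infty)h_a,\qquad\dim K(\beta_a)=k.$$

*The crowding of $\mathcal H=\{h_1,\dots,h_N\}$ is*

$$\operatorname{cr}(\mathcal H)=\max_{G\subset\mathcal H,\ |G|\ge2}\frac{\log|G|}{\operatorname{diam}(G)^2}.$$

Pencils arise from any gauge. Fix a class $K(\beta_0)$ of dimension $k-1$ and let $R$ be its span. Each $k$-dimensional class whose closure contains $\beta_0$ lies in a half-space $R+(0,\infty)h_a$, and it contains $\beta_0+\vartheta h_a$ for small $\vartheta$. A pencil thus describes the task of locating one additional feature.

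**Theorem 2** (Optimal sample size for a pencil). *There are universal constants $c_1,c_2>0$ such that the following holds for every polyhedral gauge and every pencil of dimension $k<n$.*

***Necessary condition:*** *If some convex estimator recovers the pattern of each $\beta_a$ with probability at least $0.9$, then $n\ge c_1\operatorname{cr}(\mathcal H)$.*

***Sufficient condition:*** *If $n\ge k+c_2\operatorname{cr}(\mathcal H)$, there is a polyhedral gauge, depending only on $R$ and $\mathcal H$, for which penalized least squares satisfies, for each $a$,*

$$\mathbb P^\infty\big(\text{the minimizer is unique and lies in }K(\beta_a)\big)\ge0.95.$$

The optimal sample size is therefore governed by the densest group of patterns. Two patterns at a small angle $\gamma$ already force $n$ to be of order $\gamma^{-2}$. Thresholded estimators do not pay this price, as the next result shows.

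Let $D^{\rm tv}$ and $D^{\rm tf}$ be the first and second order difference matrices, and let $a$ range over the integers in $[p/3,2p/3]$.

- The *jump pencil*, for $\|D^{\rm tv}\cdot\|_1$, has $R=\ker D^{\rm tv}$. Here $h_a$ is the normalized projection of $(\mathbf 1_{i>a})_{i\in[p]}$ onto $R^\perp$.
- The *knot pencil*, for $\|D^{\rm tf}\cdot\|_1$, has $R=\ker D^{\rm tf}$. Here $h_a$ is the normalized projection of $((i-a)_+)_{i\in[p]}$ onto $R^\perp$.

**Corollary 1.** *Let $p\ge9$.*

*i) The crowding, and hence the optimal sample size for convex estimators, is of order $p$ for the jump pencil and of order $p^2$ for the knot pencil.*

*ii) There is a universal $c_3$ such that, for $n\ge c_3\log p$, each of these patterns is accessible with probability at least $0.99$. On this event, almost surely, thresholded generalized LASSO recovers the pattern once the signal is strong enough.*

For a knot, every convex estimator thus fails far beyond $n=p$, where ordinary least squares followed by thresholding already succeeds.

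## 4 Exact sample sizes for the classical patterns

### 4.1 Sign patterns and false discoveries

Let $\theta\in\mathbb R^p$ have $k$ non-null components, with $1\le k<p$. Let $\beta$ be a uniformly random rearrangement of $\theta$, with support $S$. An index $j$ with $\hat\beta_j\ne0$ is a *true discovery* if $j\in S$ and a *false discovery* otherwise. Let $E(m,f)$ be the event that some minimizer with $X\hat\beta\ne Y$ makes at least $m$ true and at most $f$ false discoveries. The condition $X\hat\beta\ne Y$ holds almost surely when $n>k+f$.

**Theorem 3.** *Let $m\le k$, $f\ge0$ and $r,t>0$ be such that $\nu=m-r^2/t^2>0$. For every convex estimator and every integer $1\le d\le\lceil\nu\rceil$,*

$$\mathbb P\big(E(m,f),\ \|X_S\|\le r\big)\le\left(\frac{44\,k\max\{f,d\}}{\nu\,(p-k)\,\bar\Phi(t)}\right)^{d}.\tag{2}$$

**Corollary 2** (Optimality of LASSO). *Fix $\delta\in(0,1)$ and $u\in(0,1]$. Consider a sequence of problems with integers $0\le f\le k$, $n>k+f$ and $Q=(p-k)/(f+1)\to\infty$.*

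***Necessary condition:*** *If $n\le(1-\delta)\,2uk\log Q$, there is $c=c(\delta,u)>0$ such that eventually, for every $\theta$ and every convex estimator,*

$$\mathbb P\big(E(uk,f)\big)\le2\,Q^{-c\min\{k,\,(f+1)Q^{\delta/6}\}}.$$

***Sufficient condition:*** *If $n\ge(1+\delta)\,2k\log Q$, then LASSO satisfies*

$$\mathbb P^\infty\big(\text{all signs on }S\text{ are correct and there are at most }f\text{ false discoveries}\big)\to1.$$

Each true discovery therefore costs $2\log\frac{p-k}{f+1}$ observations. The case $f=0$, $u=1$ is exact sign recovery. By a union bound, the necessary condition also covers any data-driven choice among a list of convex estimators, such as a grid of tuning parameters, as long as the length of the list times the displayed bound tends to zero.

**Remark 1.** Suppose that $n=O(p)$ and that $k/p$ stays in a compact subset of $(0,1)$. In (2) take $m=uk$, $r=\sqrt n+\sqrt k+\sqrt p$, $t^2=2r^2/m$ and $f=d=\lfloor cp\rfloor$. Then $t$ is bounded, and for small $c>0$ we obtain $\mathbb P(E(uk,f))\le e^{-\lfloor cp\rfloor}+e^{-p/2}$. So the phenomenon of Su et al. (2017), that positive power entails a positive proportion of false discoveries, occurs for every non-interpolating convex estimator. We do not obtain the exact trade-off curve.

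### 4.2 Patterns of the supremum norm and of SLOPE

We consider two sequences of problems.

**a) Supremum norm.** A non-null vector has $m$ components of maximal absolute value, where $p\to\infty$ and $m/p$ is bounded away from $0$. The signal $\beta$ is obtained by giving these components independent uniform signs. Its pattern has dimension $k=p-m+1$. Put $n^*=2m\log m$.

**b) SLOPE.** A non-negative vector takes a fixed number $k$ of distinct positive values. Their multiplicities, from the largest value to the smallest, are $m_1,\dots,m_k$, and there are $m_{k+1}$ zeros. All $m_j$ tend to infinity. The signal $\beta$ is a uniformly random rearrangement of this vector, and its pattern consists of its signs and ordered clusters. Put

$$\tau_j=\sqrt{2\log m_j},\qquad x_i=\sum_{j=i}^k(\tau_j+\tau_{j+1}),\qquad n^*=\sum_{i=1}^km_ix_i^2.\tag{3}$$

Define weights $\omega\in\mathbb R^p$ block by block. Block $j\le k$ consists of $\lfloor m_j/2\rfloor$ weights $x_j+\tau_j$, then one weight $x_j$ if $m_j$ is odd, then $\lfloor m_j/2\rfloor$ weights $x_j-\tau_j$. The last $m_{k+1}$ weights equal $\tau_{k+1}$. This sequence is positive and non-increasing.

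**Theorem 4.** *Fix $\delta\in(0,1)$ and let $n>k$, in setting a) or b).*

***Necessary condition:*** *If $n\le(1-\delta)n^*$, the probability of recovering the pattern of $\beta$ tends to $0$, uniformly over convex estimators.*

***Sufficient condition:*** *If $n\ge(1+\delta)n^*$, then $\mathbb P^\infty(\text{recovery})\to1$ for the supremum norm in a), and for the sorted $\ell_1$ norm with weights $\omega$ in b).*

For example, a signal with $p/2$ equal positive components and $p/2$ zeros requires $(4+o(1))\,p\log p$ observations.

## 5 Appendix

### 5.1 Facts about Gaussian matrices and certificates

We use three standard facts.

- **(F1)** For an $N\times k$ standard Gaussian matrix and $s\ge0$, the largest singular value exceeds $\sqrt N+\sqrt k+s$ with probability at most $e^{-s^2/2}$. When $k\le N$, the same bound holds for the smallest one falling below $\sqrt N-\sqrt k-s$ (Davidson and Szarek, 2001).
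- **(F2)** If $N$ points $y_i$ are at mutual distance at least $\eta$, then $\mathbb E\max_ig'y_i\ge c\eta\sqrt{\log N}$ for a universal $c>0$ (Sudakov's inequality; see Vershynin, 2018).
- **(F3)** An $L$-Lipschitz function of $g$ has variance at most $L^2$. Its mean and median therefore differ by at most $L$.

For a symmetric polyhedral gauge whose kernel has dimension at most $n$, and for almost every $X$, the penalized least squares minimizer is unique for all responses (Tardivel et al., 2021, Proposition 1). This applies to all the classical penalties used below.

The sufficient conditions rely on the least squares certificate of Fuchs (2005); see also Wainwright (2009), Candès and Recht (2013) and Vaiter et al. (2015).

**Lemma 1.** *Let $U$ be a $p\times k$ matrix with orthonormal columns spanning $T$, where $k<n$. Let $0\ne e\in T$ and $W=XU$, and let $\Pi$ be the projector onto the column space of $W$. Put*

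$$z_0=W(W'W)^{-1}U'e+\lambda^{-1}(I-\Pi)\varepsilon,\qquad\zeta=U(W'W)^{-1}(W'\varepsilon-\lambda U'e),\qquad v_0=X'z_0.$$

*i) Given $(W,\varepsilon)$, the vector $v_0$ is distributed as $e+\|z_0\|(I-UU')g$. As $\lambda\to\infty$, $\|z_0\|^2$ tends to $\|e\|^2/\chi$, where $\chi\sim\chi^2_{n-k+1}$.*

*ii) Let $K$ be an open cone in $T$, let $\beta\in K$ and let $Y=X(\mu\beta)+\varepsilon$. If $v_0\in\partial_{\rm pen}(b)$ for every $b\in K$, then for all large $\mu$ the vector $\mu\beta+\zeta$ lies in $K$ and minimizes $\frac12\|Y-Xb\|^2+\lambda\,\mathrm{pen}(b)$.*

*Proof.* We have $W'z_0=U'e$, and $X(I-UU')$ is independent of $(W,\varepsilon)$. The limit of $\|z_0\|^2$ is $e'U(W'W)^{-1}U'e$, whose law is the usual one for an inverse Wishart matrix. For ii), note that $\zeta\in T$ does not depend on $\mu$ and that $Y-X(\mu\beta+\zeta)=\lambda z_0$. □

### 5.2 Proof of Theorem 1

Conditioning on the restriction of $X$ to the model follows Wainwright (2009). The additional step is to evaluate the restricted problems of *all* candidates on the same matrix $W$. Define

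$$L_a(W,y)=\inf_{c\in\mathbb R^k}\ \rho(y-Wc)+\varphi(U_ac),$$

which is convex in $y$. Set $M_a=L_a$ if this infimum is finite and attained at a point of $\Omega$, and $M_a=+\infty$ otherwise. Set $u_a=\nabla_yL_a/\|\nabla_yL_a\|$ where this gradient exists and is non-null, and let $u_a$ be a fixed unit vector elsewhere.

These maps are Borel. Indeed, the infimum over any fixed set of coefficients is upper semicontinuous in $(W,y)$, and attainment in $\Omega$ can be tested along an exhaustion of $\Omega$ by compact sets.

i) The matrix $W$ is standard Gaussian and $Y=W\theta+\varepsilon$, whatever $a$ is. Moreover $X(I-U_aU_a')$ is independent of $(W,Y)$, and $u_a$ is a unit vector determined by $(W,Y)$. This gives (1).

ii) Let $\hat\beta=U_a\hat c$ be a minimizer with $\hat c\in\Omega$ and $X\hat\beta\ne Y$, and let $z$ be a dual vector. Then $\hat c$ attains $L_a(W,Y)$, so $M_a=L_a(W,Y)$ is finite. For all $y$, $c$ and $\alpha$, the subgradient inequalities read

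$$\rho(y-Wc)\ge\rho(Y-W\hat c)+z'(y-Y)-z'XU_a(c-\hat c),$$

$$\varphi(U_\alpha c)\ge\varphi(U_a\hat c)+z'X(U_\alpha c-U_a\hat c).$$

Adding them yields

$$\rho(y-Wc)+\varphi(U_\alpha c)\ge M_a+z'(y-Y)+z'X(U_\alpha-U_a)c.\tag{4}$$

With $\alpha=a$, inequality (4) shows that $L_a(W,\cdot)$ is a finite convex function with subgradient $z$ at $Y$. Such a function is differentiable outside a null set, which here depends only on $W$. Since $Y$ has a density given $X$, almost surely $z=\nabla_yL_a(W,Y)$. As $z\ne0$, we get $z=\|z\|u_a$.

Now let $v$ prefer $\alpha$ to $a$. If $M_\alpha=+\infty$ there is nothing to prove. Otherwise apply (4) with $y=Y$ and with a point $c\in\Omega$ attaining $M_\alpha$. This gives

$$M_\alpha\ge M_a+\|z\|\,v'(U_\alpha-U_a)c>M_a.\qquad\square$$

When $a$ is drawn at random, part i) shows that $a$ is independent of $(W,Y)$. After enlarging the probability space, we may then assume that $v$ equals (1), with $g$ independent of $(a,W,Y)$.

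### 5.3 Proof of Theorem 2

#### 5.3.1 Necessary condition

Let the columns of $U_0$ be an orthonormal basis of $R$. Apply Theorem 1 with $U_a=(U_0\ h_a)$, $\theta=(U_0'\beta_0,\vartheta)$ and $\Omega=\{c:c_k>0\}$. Then $v$ prefers $\alpha$ to $a$ exactly when $v'(h_\alpha-h_a)>0$. Since $1-h_a'h_\alpha=\|h_\alpha-h_a\|^2/2$, formula (1) gives

$$v'(h_\alpha-h_a)=g'(h_\alpha-h_a)-\tfrac12\,(W_k'u_a-g'h_a)\,\|h_\alpha-h_a\|^2.\tag{5}$$

Let $q_a(W,Y)$ be the probability over $g$ that (5) is non-positive for every $\alpha$ with $M_\alpha\le M_a$. By Theorem 1, $\mathbb Eq_a\ge0.9$ for each $a$, under a single law of $(W,Y)$. Call $a$ *good* if $q_a\ge3/4$ and $\|W_k\|^2\le20n$. By Markov's inequality, each $a$ is good with probability at least $0.6-0.05=0.55$.

Fix $G\subset\mathcal H$ with $|G|\ge2$, and identify points with their indices. There is a value of $(W,Y)$ for which the set $G_0$ of good points of $G$ satisfies $|G_0|\ge0.55|G|$. As $|G_0|$ is an integer, $|G_0|\ge|G|^{1/2}$. Fix this value of $(W,Y)$ and put $r=\sqrt{20n}+2$. Since $\mathbb P(g'h_a<-2)<0.03$, every good $a$ satisfies

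$$\mathbb P\Big(g'(h_\alpha-h_a)\le\tfrac r2\|h_\alpha-h_a\|^2\ \text{ for all }\alpha\text{ with }M_\alpha\le M_a\Big)\ge0.72.\tag{6}$$

Let $B\subset G_0$ have diameter $\Delta>0$. Choose $a\in B$ with the largest $M_a$ and put $Z=\max_{\alpha\in B}g'(h_\alpha-h_a)$. Keeping a single $\alpha\ne a$ in (6) gives $\bar\Phi(r\Delta/2)\le0.28$, so $r\Delta\ge1$. Keeping all $\alpha\in B$ shows that the median of $Z$ is at most $r\Delta^2/2$. By (F3),

$$\mathbb E\max_{\alpha\in B}g'h_\alpha=\mathbb EZ\le\tfrac12r\Delta^2+\Delta\le2r\Delta^2.$$

By (F2), a maximal $\Delta/4$-separated subset of $B$ has at most $\exp(Cr^2\Delta^2)$ points, with $C$ universal. Hence $B$ splits into at most that many parts of diameter at most $\Delta/2$. Induction on $|B|$ now gives

$$\log|B|\le\tfrac43Cr^2\operatorname{diam}(B)^2\quad\text{for every non-empty }B\subset G_0.$$

Therefore $\log|G|\le2\log|G_0|\le\frac83Cr^2\operatorname{diam}(G)^2$. Since $r^2\le42n$ and $G$ was arbitrary, the claim follows. □

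#### 5.3.2 Sufficient condition

Write $\mathrm{cr}=\operatorname{cr}(\mathcal H)$. For $\Lambda>1$, take as penalty the support function of the polytope

$$B^*=\{v\in R^\perp:\ h_\alpha'v\le1\text{ for all }\alpha,\ \|v\|_\infty\le\Lambda\}.$$

Since $h_a\in B^*$, the subdifferential of this gauge on $R+(0,\infty)h_a$ is $\{v\in B^*:h_a'v=1\}$.

Apply Lemma 1 with $U=U_a$ and $e=h_a$. Then $v_0\in R^\perp$ and $h_a'v_0=1$. Because $\mathrm{cr}\ge(\log2)/4$, a large enough $c_2$ ensures that $\|z_0\|^{-2}\ge256\,\mathrm{cr}$ with probability at least $0.99$ for large $\lambda$. We work on this event.

Let $d_\alpha=\|h_\alpha-h_a\|$. Given $(W,\varepsilon)$, the variable $h_\alpha'v_0$ is Gaussian with mean $1-d_\alpha^2/2$ and standard deviation at most $\|z_0\|d_\alpha$. It is therefore at least $1$ with probability at most $\exp(-32\,\mathrm{cr}\,d_\alpha^2)$.

If $h_\alpha$ is the $j$th nearest point to $h_a$, then $\mathcal H$ contains $j+1$ points forming a set of diameter at most $2d_\alpha$. Hence $4\,\mathrm{cr}\,d_\alpha^2\ge\log(j+1)$, and these probabilities sum to at most $\sum_{j\ge1}(j+1)^{-8}<0.01$. Finally, choose $\Lambda$ so that $\|v_0\|_\infty<\Lambda$ with conditional probability at least $0.99$.

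With probability at least $0.97$, the vector $v_0$ thus lies in $B^*$ and its only active constraint is $h_a'v_0=1$. Lemma 1 then provides a minimizer in $K(\beta_a)$. All minimizers have the same fitted value, so they all lie in the normal cone of $B^*$ at $v_0$, which is $R+[0,\infty)h_a$. Almost surely $X$ is injective on this cone, which proves uniqueness. □

### 5.4 Proof of Corollary 1

i) For jumps at $a<\alpha$, direct computation gives

$$h_a'h_\alpha=\sqrt{\frac{a(p-\alpha)}{\alpha(p-a)}}=e^{-(\psi(\alpha)-\psi(a))/2},\qquad\psi(x)=\log\frac{x}{p-x}.$$

The derivative of $\psi$ is of order $1/p$ on $[p/3,2p/3]$, so $\|h_a-h_\alpha\|^2\asymp|a-\alpha|/p$.

For knots, let $y_a$ be the projection of $((i-a)_+)_i$ onto $R^\perp$. Clearly $\|y_a\|\le p^{3/2}$ and $\|y_a-y_\alpha\|\le|a-\alpha|\sqrt p$. For lower bounds, note that an affine function $l$ has Euclidean norm at least $c\sqrt p\max_{[0,p]}|l|$ on the integers of either outer third of $[1,p]$.

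On these two thirds, $y_a$ equals two affine functions whose difference is $x-a$. Hence $\|y_a\|\asymp p^{3/2}$. For any $s\in\mathbb R$, the corresponding difference for $y_\alpha-sy_a$ is $(x-\alpha)-s(x-a)$, which equals $a-\alpha$ at $x=a$. Hence $\|y_\alpha-sy_a\|\ge\frac c2|a-\alpha|\sqrt p$. Together these bounds give $\|h_a-h_\alpha\|\asymp|a-\alpha|/p$.

A set of $j$ indices contains two at distance at least $j-1$. So the crowding is at most of order $p$ for jumps and $p^2$ for knots, and two consecutive indices attain these orders.

ii) Let $\mathcal B=\{b:\mathrm{pen}(b)\le\mathrm{pen}(\beta_a)\}$, and let $\mathcal T$ be its tangent cone at $\beta_a$. Both pieces of $\beta_a$ have length of order $p$. Corollary 2.3 of Guntuboyina et al. (2020) then states that

$$\mathbb E\|\mathrm{proj}_{\mathcal B}(\beta_a+\sigma g)-\beta_a\|^2\le C\sigma^2\log p\quad\text{for all }\sigma>0.$$

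Letting $\sigma\to0$ and using Fatou's lemma gives $\mathbb E\|\mathrm{proj}_{\mathcal T}(g)\|^2\le C\log p$. The unit vectors of $\mathcal T$ therefore have Gaussian width $w\le\sqrt{C\log p}$.

By Gordon's theorem (Chandrasekaran et al., 2012, Corollary 3.3), $\ker X\cap\mathcal T=\{0\}$ with probability at least $1-\exp(-\frac12(n/\sqrt{n+1}-w)_+^2)$. On this event, $Xb=X\beta_a$ implies $\mathrm{pen}(b)\ge\mathrm{pen}(\beta_a)$, which is accessibility. Under accessibility and uniqueness, Theorem 4 of Tardivel et al. (2021) states that thresholding $D\hat\beta$ at a suitable level yields $\mathrm{sign}(D\beta_a)$ once the signal is strong enough. □

### 5.5 Proof of Theorem 3

Assume that $\theta_i\ne0$ exactly for $i\le k$, and write $\beta_{\sigma(i)}=\theta_i$ for a uniform permutation $\sigma$. Put

$$\pi=\bar\Phi(t),\qquad\ell=1+\Big\lfloor\frac{p-k}{4\max\{f,d\}}\Big\rfloor.$$

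Fix disjoint sets $N_1,\dots,N_d\subset\{k+1,\dots,p\}$ of size $\ell-1$. Their union $N$ has at most $(p-k)/4$ elements.

For $J=\{i_1<\dots<i_d\}\subset[k]$ and $s\in\{-1,1\}^d$, let $F(J,s)$ be the event that some minimizer with $X\hat\beta\ne Y$, and one of its dual vectors $z$, satisfy

$$\hat\beta=0\text{ on }\sigma(N),\qquad s_j\hat\beta_{\sigma(i_j)}>0\ \text{ and }\ |X_{\sigma(i_j)}'z|\le t\|z\|\ \text{ for all }j\in[d].$$

**Step 1: $\mathbb P(F(J,s))\le(\ell\pi)^{-d}$.** Condition on $\sigma$ outside $J\cup N$ and on the sets $B_j=\sigma(\{i_j\}\cup N_j)$. Then $a=(\sigma(i_j))_{j\le d}$ is uniform on $\mathcal A=\prod_jB_j$.

For $\alpha\in\mathcal A$, let $U_\alpha$ have as columns $e_{\alpha_1},\dots,e_{\alpha_d}$, followed by the basis vectors indexed outside $\bigcup_jB_j$ in a fixed order. The coefficients of $\beta$ in $U_a$ do not depend on $a$. We can therefore apply Theorem 1 with $\Omega=\{c:s_jc_j>0\text{ for }j\le d\}$. Put

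$$V_j=\{a_j\}\cup\{l\in B_j\setminus\{a_j\}:s_jv_l>t\}.$$

On $F(J,s)$ we have $\hat\beta\in U_a\Omega$ and $|v_{a_j}|\le t$. Moreover

$$v'(U_\alpha-U_a)c=\sum_{j\le d}c_j(v_{\alpha_j}-v_{a_j}).$$

So $v$ prefers every other element of $\prod_jV_j$ to $a$. Hence $a$ is the unique minimizer of $\alpha\mapsto M_\alpha$ on $\prod_jV_j$.

Now condition on $(W,Y)$, which fixes all $M_\alpha$. By (1), each possible value of $(a,V_1,\dots,V_d)$ has probability

$$\prod_{j\le d}\ell^{-1}\pi^{|V_j|-1}(1-\pi)^{\ell-|V_j|}.$$

For given sets $V_j$, at most one $a$ is the unique minimizer. Summing over all sets $V_j\subset B_j$ gives at most $(\ell\pi)^{-d}$.

**Step 2: many of the events $F(J,s)$ occur.** Condition on $X$, $\varepsilon$ and $\sigma(1),\dots,\sigma(k)$, and suppose that $E(m,f)$ holds and $\|X_S\|\le r$. Fix a minimizer witnessing $E(m,f)$ and a dual vector $z$.

At most $r^2/t^2$ indices $l\in S$ satisfy $|X_l'z|>t\|z\|$. So at least $\lceil\nu\rceil$ true discoveries satisfy $|X_l'z|\le t\|z\|$. They yield at least $\binom{\lceil\nu\rceil}{d}\ge(\nu/d)^d$ pairs $(J,s)$ for which $F(J,s)$ holds as soon as $\sigma(N)$ contains no false discovery.

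The set $\sigma(N)$ is a uniform subset of $[p]\setminus S$ of size $d(\ell-1)$. If $\ell=1$ it is empty. Otherwise, drawing its elements one at a time and using Bernoulli's inequality, it avoids the false discoveries with probability at least

$$\Big(1-\frac{2f}{p-k}\Big)^{d(\ell-1)}\ge2^{-d}.$$

There are at most $(2ek/d)^d$ pairs $(J,s)$. Combining the two steps,

$$\Big(\frac{\nu}{2d}\Big)^d\,\mathbb P\big(E(m,f),\|X_S\|\le r\big)\le\sum_{J,s}\mathbb P(F(J,s))\le\Big(\frac{2ek}{d\ell\pi}\Big)^d.$$

Inequality (2) follows from $\ell\ge(p-k)/(4\max\{f,d\})$ and $16e<44$. □

### 5.6 Proof of Corollary 2

#### 5.6.1 Necessary condition

Take $m=uk$, $t^2=(2-\delta)\log Q$ and $r^2=(1-\delta/4)mt^2$, so that $\nu=\delta m/4$. Since $r^2\ge(1-3\delta/4)\,2m\log Q$, eventually $r-\sqrt n-\sqrt k\ge c\sqrt{k\log Q}$. By (F1), $\mathbb P(\|X_S\|>r)\le Q^{-c^2k/2}$.

Choose $d=\min\{\lceil\nu\rceil,\lfloor(f+1)Q^{\delta/6}\rfloor\}$. Eventually $\bar\Phi(t)\ge Q^{-1+\delta/3}$, so the fraction in (2) is at most $176(\delta u)^{-1}Q^{-\delta/6}$. Adding the two bounds proves the claim. □

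#### 5.6.2 Sufficient condition

Apply Lemma 1 to the coordinate subspace of $S$, with $e=\mathrm{sign}(\beta)$. For large $\lambda$, we have $\|z_0\|^{-2}\ge(2+\delta)\log Q$ with probability tending to $1$. We work on this event.

Fix $\eta\in(0,1)$ with $(1-\eta)^2(2+\delta)\ge2+2\eta$, and put

$$\gamma=X_{S^c}'z_0,\qquad\xi^2=\sum_j(|\gamma_j|-1+\eta)_+^2,\qquad Z=(I-\Pi)X_{S^c}.$$

The Gaussian tail bound shows that both $\mathbb P(\xi>0)$ and $\mathbb E\xi^2$ are at most $(f+1)Q^{-\eta}$, for large $Q$.

Suppose that $\hat x$ minimizes

$$\Psi(x)=\tfrac12\|Zx\|^2-\gamma'x+\|x\|_1.$$

Define $b_{S^c}=\lambda\hat x$ and $b_S=\mu\beta_S+\zeta_S-\lambda(W'W)^{-1}W'X_{S^c}\hat x$. The residual of $b$ is $\lambda(z_0-Z\hat x)$. For large $\mu$, the vector $b$ has the correct signs on $S$ and satisfies the LASSO optimality conditions. It remains to find such an $\hat x$ with at most $f$ non-null components.

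If $f+1\le\log Q$, then $\xi=0$ with probability tending to $1$, and $\hat x=0$ works. Otherwise let $h=\lfloor(f+1)/\log Q\rfloor$ and $n_0=n-k$. With probability tending to $1$, we have $13\xi<\eta\sqrt h$. Also $h\log(e(p-k)/h)=O(k)=o(n_0)$. So by (F1) and a union bound, with probability tending to $1$,

$$\tfrac12\sqrt{n_0}\,\|x\|\le\|Zx\|\le\tfrac32\sqrt{n_0}\,\|x\|\quad\text{for all $h$-sparse }x.$$

As in Candès et al. (2006), split an arbitrary $x$ into blocks of $h$ components of decreasing magnitude. The norms of all blocks but the first sum to at most $\|x\|_1/\sqrt h$. Hence

$$\|Zx\|\ge\sqrt{n_0}\,\big(\tfrac12\|x\|-2\|x\|_1/\sqrt h\big).$$

We have $\Psi(x)\ge\frac12\|Zx\|^2-\xi\|x\|+\eta\|x\|_1$. On the set $\{\Psi\le0\}$ this gives, in turn,

$$\|x\|_1\le\sqrt h\,\|x\|/8,\qquad\|Zx\|\ge\sqrt{n_0}\,\|x\|/4,\qquad\|Zx\|\le8\xi/\sqrt{n_0}.$$

This set is thus compact and contains a minimizer $\hat x$.

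On the support of $\hat x$ we have $|\gamma_j-Z_j'Z\hat x|=1$, so $\eta\le(|\gamma_j|-1+\eta)_+ +|Z_j'Z\hat x|$. If the support contained $h$ indices, taking the Euclidean norm over them would give

$$\eta\sqrt h\le\xi+\tfrac32\sqrt{n_0}\,\|Z\hat x\|\le13\xi,$$

a contradiction. So $\hat x$ has at most $h-1\le f$ non-null components. □

### 5.7 Proof of Theorem 4

#### 5.7.1 Necessary conditions

**a)** Let $I$ be the set of maximal components and let $a\in\{-1,1\}^I$ be their signs. The first column of $U_a$ is $a/\sqrt m$, extended by zeros, and the others are the basis vectors indexed outside $I$. Take $\Omega=\{c:c_1>0\}$. After absorbing the signs into $g$, formula (1) reads

$$a_iv_i=W_1'u_a/\sqrt m+g_i-\bar g\quad(i\in I),$$

where $\bar g$ is the mean of $g$ on $I$.

Put $t^2=(2-\delta/2)\log m$ and $V=\{i\in I:g_i<-t\}$. With probability tending to $1$, we have $\|W_1\|/\sqrt m+|\bar g|\le t$. Then $a_iv_i<0$ on $V$, so $v$ prefers every sign vector obtained from $a$ by flipping a non-empty subset of $V$.

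Recovery then forces $a$ to be the unique minimizer of $M$ among the $2^{|V|}$ sign vectors that agree with $a$ outside $V$. Since $a$ is uniform and independent of $(V,W,Y)$, the probability of recovery is at most $\mathbb E\,2^{-|V|}+o(1)$. This tends to $0$ because $m\bar\Phi(t)\to\infty$.

**b)** Let $a=(I_1,\dots,I_{k+1})$ be the ordered partition of $[p]$ into clusters. Let $U_a$ have columns $\mathbf 1_{I_j}/\sqrt{m_j}$ for $j\le k$, and take

$$\Omega=\{c:\ c_1/\sqrt{m_1}>\dots>c_k/\sqrt{m_k}>0\}.$$

Formula (1) reads $v_i=\xi_j+g_i-\bar g_j$ for $i\in I_j$. Here $\xi_j=W_j'u_a/\sqrt{m_j}$ and $\bar g_j$ is the mean of $g$ on $I_j$ for $j\le k$, while $\xi_{k+1}=\bar g_{k+1}=0$.

Put $\kappa=1-\delta/8$ and $\kappa_1=1-\delta/16$. With probability tending to $1$, all $|\bar g_j|\le1$ and

$$\sum_jm_j\xi_j^2\le\|W\|^2<\kappa^2n^*.$$

By (3), some $j\le k$ then satisfies

$$\xi_j-\xi_{j+1}\le\kappa(\tau_j+\tau_{j+1}).\tag{7}$$

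For each $j\le k$ define

$$V_j^-=\{i\in I_j:g_i<-\kappa_1\tau_j\},\qquad V_j^+=\{l\in I_{j+1}:g_l>\kappa_1\tau_{j+1}\},\qquad V_j=V_j^-\cup V_j^+.$$

Let $\mathcal A_j$ be the set of partitions obtained from $a$ by redistributing $V_j$ between clusters $j$ and $j+1$ without changing their sizes.

Once the clusters are large enough, (7) implies $v_l>v_i$ for all $l\in V_j^+$ and $i\in V_j^-$. Every $\alpha\ne a$ in $\mathcal A_j$ moves some elements of $V_j^+$ to the higher level and equally many elements of $V_j^-$ to the lower level. So $v$ prefers it to $a$. Recovery therefore forces $a$ to be the unique minimizer of $M$ on $\mathcal A_j$ for some $j$.

Fix $j$. Given $(a,W,Y)$, the probability of a value of $(V_j^-,V_j^+)$ depends only on the sizes of these two sets. Hence, given $W$, $Y$, $V_j$ and the restriction of $a$ outside $V_j$, the partition $a$ is uniform on $\mathcal A_j$. The probability of recovery is thus at most

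$$\sum_{j\le k}\mathbb E\binom{|V_j|}{|V_j^-|}^{-1}+o(1).$$

Since $\kappa_1<1$, both $|V_j^-|$ and $|V_j^+|$ tend to infinity in probability, and this bound tends to $0$. □

#### 5.7.2 Sufficient conditions

We apply Lemma 1 with $U=U_a$, $K=K(\beta)$ and $\lambda$ large.

**a)** Take $e=a/m$ on $I$ and $e=0$ elsewhere. Since $k=o(n)$, we have $\|z_0\|^{-2}\ge(2+\delta)m^2\log m$ with probability tending to $1$. The vector $v_0$ vanishes outside $I$, and on $I$

$$a_i[v_0]_i=1/m+\|z_0\|(g_i-\bar g).$$

These numbers sum to $1$, and with probability tending to $1$ they are all positive. Then $v_0$ is a subgradient of $\|\cdot\|_\infty$ at every point of $K(\beta)$.

**b)** Take $e=x_j$ on $I_j$ for $j\le k$, and $e=0$ on $I_{k+1}$, so that $\|e\|^2=n^*$. With probability tending to $1$, we have $\|z_0\|^2\le1/(1+\delta/2)$ and

$$|[v_0-e]_i|\le\tau_j\quad\text{for all }i\in I_j\text{ and }j\le k+1.$$

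Moreover $v_0-e$ sums to zero on each $I_j$ with $j\le k$. These constraints define a polytope. Each of its vertices carries a permutation of the $j$th block of $\omega$ on $I_j$ for $j\le k$, and values $\pm\tau_{k+1}$ on $I_{k+1}$.

Such a vertex is a signed permutation of $\omega$ whose inner product with any $b\in K(\beta)$ equals the sorted $\ell_1$ norm of $b$. It is therefore a subgradient at $b$, and by convexity so is $v_0$. Lemma 1 concludes the proof. □
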